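\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem*{restated}{Theorem~\ref{thm:main}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathtt{E}}
\newcommand{\bdd}{\texttt{bdd}}
\newcommand{\fc}{\texttt{fc}}
\newcommand{\Ch}{\mathit{Ch}}
\newcommand{\adom}{\mathsf{adom}}
\newcommand{\inp}{\mathsf{in}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\Tour}{\textup{\textsc{Tournaments}}_{\E}}
\newcommand{\Lp}{\textup{\textsc{Loop}}_{\E}}

\title{Unbounded Tournaments Force a Loop:\\
A Short Proof for BDD Rule Sets}
\author{Claude}
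\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Larroque, Ostropolski-Nalewaja and Thomazo proved that if the chase of a
finite instance with a finite rule set of bounded derivation depth contains
arbitrarily large $\E$-tournaments, then it contains a loop $\E(s,s)$. We give
a short, self-contained proof that neither transforms the rules nor uses
Ramsey's theorem. Every edge is entailed by bounded neighborhoods of its two
endpoints, and a random coloring lets us fold one neighborhood onto the other.
The same argument shows that if such a chase has no loop, then every finite set
of its terms has an independent subset of linear size.
\end{abstract}

\section{Introduction}

In \emph{ontology based query answering} (OBQA) one is given a finite instance
$\I$, a finite set $\R$ of existential rules and a conjunctive query $q$, and
has to decide whether $q$ holds in all models of $\I$ and $\R$. It suffices to
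evaluate $q$ in one model, the \emph{chase}~\cite{DNR}. The chase may be
infinite, however, and the problem is undecidable in general.

\paragraph{Decidability of OBQA}
Decidability is recovered when each query can be answered after a number of
chase steps that does not depend on the instance. This is the \emph{bounded
derivation depth} property (\bdd)~\cite{CGL}. It is also known as
UCQ-rewritability, since it amounts to each query having a rewriting into a
union of conjunctive queries.

\paragraph{OBQA in the finite}
Restricting attention to finite models can change the answer, as a standard
example shows.

\begin{example}
Start from $\{\E(a,b)\}$, and take rules saying that $\E$ is transitive and
that the target of every edge has a successor. The chase is an infinite strict
linear order, hence a tournament without a loop. Yet every finite model has a
loop. This rule set is not \bdd.
\end{example}

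\paragraph{Finite Controllability}
Rule sets for which the answer never changes are called \emph{finitely
controllable} (\fc). Inclusion dependencies~\cite{Rosati}, guarded
rules~\cite{BGO} and sticky rules~\cite{GM17} are \fc, while bounded treewidth
rule sets need not be~\cite{OT}. Gogacz and Marcinkowski~\cite{GM13}
conjectured that \bdd{} implies \fc, and to our knowledge this is still open.
A \bdd{} rule set whose chase has arbitrarily large tournaments and no loop
would refute the conjecture. Larroque, Ostropolski-Nalewaja and Thomazo showed
that there is none. Below, $\Tour$ says that there are $\E$-tournaments of
every finite size, and $\Lp$ is the query $\exists x\,\E(x,x)$.

\begin{theorem}[\cite{LOT}]\label{thm:main}
For every finite \bdd{} rule set $\R$ and every finite instance $\I$,
\[
\langle\I,\R\rangle\models\Tour
\quad\Rightarrow\quad
\langle\I,\R\rangle\models\Lp .
\]
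\end{theorem}

Their proof, the only one we know of, begins with four transformations of the
rule set: it encodes the instance as a rule, makes the signature binary,
streamlines the heads and rewrites the bodies. Each must be shown to preserve
\bdd. It then passes to injective rewritings, extracts ``valley queries'' using
a multiset order, applies Ramsey's theorem, and ends with a case analysis on
the shape of a valley query.

\paragraph{Contributions}
We prove Theorem~\ref{thm:main} directly in the given chase, in two steps.
\begin{enumerate}
\item Each term has a neighborhood of bounded size, and every edge $\E(s,t)$ is
entailed by the neighborhoods of $s$ and $t$.
\item In a large set of terms, many have neighborhoods that can be folded onto
one another. Folding turns an edge between two such terms into a loop.
\end{enumerate}
At no extra cost, the argument shows that in a loop-free chase every finite set
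of terms has an independent subset of linear size
(Theorem~\ref{thm:independent}).

The first step adapts the \emph{peak removing argument} of~\cite{LOT}. There, a
maximal variable is removed from a match of a rewriting. We instead remove the
whole output of a trigger from a set of atoms that entails the edge, and this
works for rules of any shape. The second step borrows the \emph{color-coding}
idea of Alon, Yuster and Zwick~\cite{AYZ}. Identifying terms that look alike
locally is also familiar from the finite model constructions
of~\cite{GM13,GM17}. We use no result from these papers.

\paragraph{Organization of the paper}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:main} states the
result. Section~\ref{sec:proof} proves it, and Section~\ref{sec:discussion}
comments on its scope.

\section{Preliminaries}\label{sec:prelim}

\subsection{First-Order Logic}

An \emph{instance} $\J$ is a set of relational atoms, of any arities, and
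$\adom(\J)$ is the set of terms occurring in it. A \emph{homomorphism} from
$\J$ to $\M$ is a map $h\colon\adom(\J)\to\adom(\M)$ with $h(\J)\subseteq\M$.
It need not fix any term.

A \emph{rule} is a constant-free sentence
$\forall\bar x,\bar y\;B(\bar x,\bar y)\to\exists\bar z\,H(\bar y,\bar z)$,
whose \emph{body} $B$ and \emph{head} $H$ are conjunctions of atoms. A
\emph{model} of a rule set $\R$ is an instance satisfying all its rules. A
\emph{conjunctive query} (CQ) is an existentially quantified conjunction of
atoms, possibly with free variables. A UCQ is a finite disjunction of CQs.

We write $\langle\J,\R\rangle\models q(\bar t)$ if the terms $\bar t$ occur in
$\J$, and $\M\models q(h(\bar t))$ for every homomorphism $h$ from $\J$ to a
model $\M$ of $\R$. This is ordinary first-order entailment. It is preserved
when atoms are added to $\J$.

\subsection{The Chase}

A \emph{trigger} $\tau$ on an instance consists of a rule and a homomorphism
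$g$ from its body $B$ to that instance. Its \emph{input} is $\inp(\tau)=g(B)$.
Its \emph{output} $\out(\tau)$ is obtained from the head by applying $g$ to
$\bar y$ and replacing $\bar z$ with distinct fresh terms. We say that $\tau$
\emph{creates} these fresh terms. Every other term of $\out(\tau)$ occurs in
$\inp(\tau)$.

Let $\Ch_0(\J,\R)=\J$, and obtain $\Ch_{k+1}(\J,\R)$ by adding to
$\Ch_k(\J,\R)$ the outputs of all triggers on it that have not been applied
yet. The \emph{chase} $\Ch(\J,\R)$ is the union of these instances. It is a
model of $\R$, and every homomorphism from $\J$ to a model of $\R$ extends to
it~\cite{DNR}.

\subsection{UCQ-rewritability}

\begin{definition}
A rule set $\R$ is \bdd{} if for every CQ $q$ there is $k$ such that, for all
finite $\J$ and all tuples $\bar t$ over $\adom(\J)$,
\[
\langle\J,\R\rangle\models q(\bar t)\iff\Ch_k(\J,\R)\models q(\bar t).
\]
It is \emph{UCQ-rewritable} if for every CQ $q$ there is a UCQ $Q$, a
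\emph{rewriting} of $q$, such that the same equivalence holds with
$\J\models Q(\bar t)$ on the right.
\end{definition}

Fix a binary predicate $\E$. We need just one standard consequence of these
notions (compare the bounds on ancestors in~\cite{DLMU}). We derive it from
each, so that their equivalence is not needed.

\begin{observation}\label{obs:small}
Let $\R$ be finite, and \bdd{} or UCQ-rewritable. There is $m\ge1$ such that
whenever $\J$ is finite and $\langle\J,\R\rangle\models\E(s,t)$, some
$\J'\subseteq\J$ with at most $m$ atoms satisfies
$\langle\J',\R\rangle\models\E(s,t)$.
\end{observation}

\begin{proof}
If $Q$ is a rewriting of $\E(x,y)$, let $m$ bound the number of atoms in a
disjunct of $Q$, and let $\J'$ be the image of a disjunct witnessing
$\J\models Q(s,t)$. If $k$ is a depth bound for $\E(x,y)$, let $m=b^k$, where
$b\ge1$ bounds the number of atoms in a body. Tracing $\E(s,t)$ back through
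the chase gives a derivation tree of height at most $k$ and branching at most
$b$. Let $\J'$ consist of the atoms of $\J$ at its leaves.
\end{proof}

\section{The Main Result}\label{sec:main}

\begin{definition}
A set $X$ of terms of an instance is a \emph{tournament} if for all distinct
$s,t\in X$ the instance contains $\E(s,t)$ or $\E(t,s)$, possibly both. It is
\emph{independent} if the instance contains no $\E(s,t)$ with $s,t\in X$.
\end{definition}

We prove Theorem~\ref{thm:main} in the following form.

\begin{restated}[restated]
Let $\R$ be a finite rule set that is \bdd{} or UCQ-rewritable, and let $\I$ be
a finite instance. Then
\[
\Ch(\I,\R)\models\Tour\quad\Rightarrow\quad\Ch(\I,\R)\models\Lp .
\]
\end{restated}

This implies the version in the introduction: the chase is a model of $\I$ and
$\R$, and a loop in the chase maps to a loop in every such model. In turn, it
follows from the next statement.

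\begin{theorem}\label{thm:independent}
Let $\R$ and $\I$ be as above, and suppose that $\Ch(\I,\R)\not\models\Lp$.
There is a constant $K=K(\I,\R)$ such that every finite set $X$ of terms of
$\Ch(\I,\R)$ has an independent subset of size at least $|X|/K$.
\end{theorem}

Indeed, an independent subset of a tournament has at most one element. So if
the chase has no loop, its tournaments have at most $K$ elements.

\section{Proving Theorem~\ref{thm:independent}}\label{sec:proof}

Let $\C=\Ch(\I,\R)$, and take $m$ from Observation~\ref{obs:small}. Each chase
step applies finitely many triggers, so we can list all applied triggers, step
after step, as $\tau_1,\tau_2,\dots$. For a finite set $S$ of indices, put
\[
\I_S=\I\cup\bigcup_{i\in S}\out(\tau_i).
\]
By construction, $\I_{\{1,\dots,i-1\}}$ contains $\inp(\tau_i)$ and has no term
created by $\tau_i$.

\subsection{Neighborhoods}

\begin{definition}
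Write $u\leadsto v$ if $u$ is created by a trigger whose output contains the
term $v$. The \emph{neighborhood} $N(s)$ of a term $s$ of $\C$ consists of
$\adom(\I)$ and of the terms reachable from $s$ in at most $m$ steps of
$\leadsto$, including $s$ itself. Let $\C_s$ be the set of atoms of $\C$ all of
whose terms lie in $N(s)$.
\end{definition}

If every head has at most $w$ variables, then each term has at most $w$
successors under $\leadsto$. Hence, for every $s$,
\[
|N(s)|\;\le\; n:=|\adom(\I)|+(w+1)^m .
\]

\begin{lemma}[Neighborhood Lemma]\label{lem:neigh}
If $\E(s,t)\in\C$, then $\langle\C_s\cup\C_t,\R\rangle\models\E(s,t)$.
\end{lemma}

\begin{proof}
Call $S$ a \emph{witness} if $\langle\I_S,\R\rangle\models\E(s,t)$. Witnesses
exist, since $\E(s,t)$ lies in $\I$ or in some output. Choose a witness $S$ of
least weight $\sum_{i\in S}2^i$. By Observation~\ref{obs:small}, some subset of
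$S$ with at most $m$ elements is a witness, so $|S|\le m$.

We claim that \emph{for each $i\in S$, the trigger $\tau_i$ creates $s$, or
$t$, or a term of $\out(\tau_j)$ for some $j\in S$ with $j>i$.} Suppose that
this fails for $i$, and let
\[
S'=\{1,\dots,i-1\}\cup\{j\in S\mid j>i\}.
\]
Then $\I_{S'}$ contains $\inp(\tau_i)$ and has no term created by $\tau_i$.
Moreover $\I_S\subseteq\I_{S'}\cup\out(\tau_i)$, so $s$ and $t$, not being
created by $\tau_i$, occur in $\I_{S'}$. Let $h$ be a homomorphism from
$\I_{S'}$ to a model $\M$ of $\R$. Since $h(\inp(\tau_i))\subseteq\M$ and $\M$
satisfies the rule of $\tau_i$, we can extend $h$ to the terms created by
$\tau_i$ so that $h(\out(\tau_i))\subseteq\M$. The extension maps $\I_S$ into
$\M$, and therefore $\E(h(s),h(t))\in\M$. Thus $S'$ is a witness. It is lighter
than $S$, because $\sum_{j<i}2^j<2^i$. This contradiction proves the claim.

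Now let $i\in S$. Applying the claim repeatedly gives indices
$i=i_1<\dots<i_\ell$ in $S$ and terms $u_1,\dots,u_\ell$ such that $\tau_{i_k}$
creates $u_k$, the term $u_k$ occurs in $\out(\tau_{i_{k+1}})$ for $k<\ell$,
and $u_\ell\in\{s,t\}$. For every term $v$ of $\out(\tau_i)$ we then have
\[
u_\ell\leadsto\dots\leadsto u_1\leadsto v,
\]
a walk of $\ell\le|S|\le m$ steps. So $\out(\tau_i)\subseteq\C_{u_\ell}$. As
$\I\subseteq\C_s$, we conclude that $\I_S\subseteq\C_s\cup\C_t$.
\end{proof}

\subsection{Folding Neighborhoods}

Let $X$ be a finite set of terms of $\C$, and let $c$ color the terms of
$\bigcup_{s\in X}N(s)$ with colors from $\{1,\dots,n^2\}$. Call $s\in X$
\emph{good} if $c$ is injective on $N(s)$. The \emph{label} of $s$ is the pair
$\langle c(s),c(\C_s)\rangle$, where $c(\C_s)$ is obtained from $\C_s$ by
replacing each term with its color. A label consists of a color and a set of
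atoms over the colors. Only finitely many predicates occur in $\C$, so the
number $L$ of possible labels is finite and does not depend on $X$ or $c$.

\begin{lemma}[Folding Lemma]\label{lem:fold}
If $s,t\in X$ are good, have the same label, and $\E(s,t)\in\C$, then
$\E(s,s)\in\C$.
\end{lemma}

\begin{proof}
We have $c(\C_s\cup\C_t)=c(\C_s)$, and $c$ is injective on $N(s)$. So sending
each term to the unique term of $N(s)$ with the same color defines a
homomorphism $h$ from $\C_s\cup\C_t$ to $\C_s\subseteq\C$, and $h(s)=h(t)=s$.
As $\C$ is a model of $\R$, Lemma~\ref{lem:neigh} gives $\E(h(s),h(t))\in\C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:independent}]
Choose the colors independently and uniformly at random. A given $s\in X$ fails
to be good with probability at most $\binom n2/n^2<1/2$. Hence some coloring
makes at least half of $X$ good. Under this coloring, at least $|X|/(2L)$ good
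terms share a label. Since $\C$ has no loop, Lemma~\ref{lem:fold} shows that
they form an independent set. So $K=2L$ works.
\end{proof}

This also completes the proof of Theorem~\ref{thm:main}.

\section{Discussion}\label{sec:discussion}

\subsection*{Assumptions}

Rewritability entered the proof only through Observation~\ref{obs:small}. Both
theorems therefore hold for every finite instance and every finite rule set
under which the single query $\E(x,y)$ has a rewriting.

The finiteness of $\I$ and $\R$ is implicit in~\cite{LOT}, and neither
assumption can be dropped. An infinite instance can itself be a loop-free
tournament. Likewise, the infinitely many rules
$\mathtt{A}(x)\to\exists z_1\dots z_k\bigwedge_{i<j}\E(z_i,z_j)$, for $k\ge2$,
build loop-free tournaments of all sizes from $\{\mathtt{A}(a)\}$, and their
chase always stops after one step.

\subsection*{Arbitrary Colorability}

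It is conjectured in~\cite{LOT} that a loop-free chase of a \bdd{} rule set has
finite chromatic number. The graphs of Erd\H{o}s~\cite{Erdos}, which have large
girth and large chromatic number, are named there as an obstacle. In those
graphs every independent set is a vanishing fraction of the vertices, so
Theorem~\ref{thm:independent} excludes all sufficiently large ones as subgraphs
of a given loop-free chase.

We do not prove the conjecture, and it does not follow from the conclusion of
Theorem~\ref{thm:independent} alone. The shift graph, which joins $(i,j)$ to
$(j,k)$ for natural numbers $i<j<k$, has infinite chromatic number~\cite{EH},
although every finite set of its vertices has an independent subset of at least
a quarter of its size.

\subsection*{Tournament Size Bounds}

The proof is effective once $m$ is known. If $\I$ and $\R$ use $p$ predicates,
each of arity at most $r$, then $L\le n^2\,2^{p\,n^{2r}}$. So every tournament
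in a loop-free chase has at most $2n^2\,2^{p\,n^{2r}}$ elements. We have not
tried to optimize this bound, and we leave open the question from~\cite{LOT} of
determining the exact maximum.

\end{document}
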